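# Inexact Eigenvectors and the Order of the Step Sizes in Hybrid Newton–BFGS High-index Saddle Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hybrid Newton–BFGS high-index saddle dynamics of Yin, Zhang and Zhang takes a Newton step of size $\beta_1$ on a tracked unstable subspace and a BFGS step of size $\beta_2$ on its orthogonal complement. We ask which step size should be the larger. When the subspace is inexact, the Newton step leaks into the projected secant pairs, and the order of the step sizes decides what BFGS learns. If $\beta_1>\beta_2$, the update cancels the subspace error: from open sets of initial data, the unmodified method converges at exactly the damped Newton rate $1-\beta_2$. This holds under the sharp condition $\nu^2<(1-\beta_2)(1/\beta_2-1/\beta_1)$, where $\nu$ is a scaled eigenvector residual. If $\beta_1\le\beta_2$, every $\nu>0$ can cause failure on a quadratic. For small steps the BFGS matrix collapses infinitely often, and each collapse stalls the search for at least $(\mathrm{Li}_2(\beta_1/\beta_2)+o(1))/\beta_1^2$ iterations, which is about $\pi^2/(6\beta_1^2)$ for equal steps. For $\nu>1$, arbitrarily small steps can give divergence.

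## 1 Introduction

Saddle points determine how the stable states of an energy landscape are connected. High-index saddle dynamics (HiSD) finds a saddle of index $k$ by ascending along the $k$ lowest Hessian eigendirections and descending along the others [1]. Repeated searches of this kind produce solution landscapes [2].

In large problems the eigendirections are only approximate, and the theory of first-order HiSD allows for this. Linear convergence with inexact eigenvectors is known for the Euler scheme [3], its curvature-scaled variant [4], and the continuous dynamics [5]. The bounds in [4, Theorem 4.6] and [5, Theorem 3.2] require an angular error $O(1/\kappa)$, where $\kappa$ is the Hessian condition number, and the guaranteed rate worsens as the error grows. Du and Shi [6] showed that one eigenvector update per iteration preserves the asymptotic rate. In their setting the eigenvector error tends to zero.

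Yin, Zhang and Zhang [7] recently introduced a hybrid method with a Newton correction on the tracked subspace, a projected BFGS correction on its complement, and a separate step size for each. They proved superlinear convergence for exact eigenpairs and unit steps, under a projected-step condition on the iterates. Their largest computation uses approximate eigenpairs and $\beta_1=\beta_2=10^{-2}$, a regime outside that theorem.

An inexact subspace creates a difficulty that first-order methods do not have. The projected gradient difference contains a cross term from the Newton step, which can remain comparable to the projected displacement forever. Such terms are familiar in reduced Hessian methods, where they are handled by skipping or correcting updates [8,9]. For noisy gradients, BFGS can be protected by lengthening the differencing interval [10]. We know of no earlier analysis of what the unmodified hybrid update does with a persistent cross term. The answer turns on the ratio of the step sizes, even for quadratics on which gradient descent–ascent converges for every ratio when the steps are small.

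Our contributions are as follows.

1. For $\beta_1>\beta_2$, we show that BFGS absorbs the cross term, so that the hybrid step becomes asymptotically the damped Newton step of the full problem. We find the sharp tolerance for this behavior (Theorem 3.4). It admits angular errors of order $\kappa^{-1/2}$ with no loss in the rate. No projected-step condition is assumed.
2. For small steps, we prove that this self-correction works for arbitrarily large $\nu$ and without an accurate initial matrix (Theorem 3.5). It extends to equal steps under an additional nondegeneracy condition.
3. For $\beta_1\le\beta_2$ and a one-dimensional stable subspace, we prove that a whole sector of initial points leads to infinitely many stalls. We compute their lengths and the change in the error between them, and obtain a criterion for divergence (Theorem 4.3).

Section 2 recalls the method. Section 3 treats self-correction, Section 4 treats stalling, and Section 5 concludes. Appendix A contains the proofs of the lemmas.

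## 2 Preliminaries

### 2.1 The hybrid iteration

Let $x^*$ be a critical point of $E:\mathbb R^d\to\mathbb R$. Write
$$e_n=x^{(n)}-x^*,\quad s_n=e_{n+1}-e_n,\quad g_n=\nabla E(x^{(n)}),\quad H_n=\nabla^2E(x^{(n)}),\quad H_*=\nabla^2E(x^*).$$
An eigensolver supplies a $k$-dimensional subspace $V_n$, where $0<k<d$, and the Ritz pairs $(\lambda_i,\phi_i)$ of $H_n$ on it. Let $P_n^-$ and $P_n^+$ be the orthogonal projectors onto $V_n$ and $V_n^\perp$. The full-memory method of [7] with constant steps is
$$x^{(n+1)}=x^{(n)}+\beta_1N_ng_n-\beta_2Q_ng_n,\qquad N_n=\sum_{i=1}^k\frac{\phi_i\phi_i^\top}{\max\{|\lambda_i|,\varepsilon_{\rm eig}\}},\quad Q_n=P_n^+G_nP_n^+,\tag{2.1}$$
with $G_0\succ0$. Pair $n$ consists of $\sigma_n=P_{n+1}^+s_n$ and $\eta_n=P_{n+1}^+(g_{n+1}-g_n)$. It is *accepted* if $\sigma_n^\top\eta_n>\mathrm{tol}\,\|\sigma_n\|^2$, and then
$$G_{n+1}=\Big(I-\frac{\sigma_n\eta_n^\top}{\sigma_n^\top\eta_n}\Big)G_n\Big(I-\frac{\eta_n\sigma_n^\top}{\sigma_n^\top\eta_n}\Big)+\frac{\sigma_n\sigma_n^\top}{\sigma_n^\top\eta_n}.\tag{2.2}$$
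Otherwise $G_{n+1}=G_n$. We work in exact arithmetic without a stopping test, and set
$$\beta=\beta_2,\qquad\omega=\beta_1/\beta_2,\qquad\rho=1-\beta_2,\qquad\rho_1=1-\beta_1.$$

### 2.2 Inexact subspaces and the quadratic model

Fix a $k$-dimensional subspace $V$, with projectors $P^-$ onto $V$ and $P^+$ onto $V^\perp$. The following assumption holds throughout.

**Assumption 2.1.** The Hessian is Lipschitz near $x^*$. Relative to $V\oplus V^\perp$,
$$H_*=\begin{pmatrix}-A&W\\W^\top&D\end{pmatrix},\qquad A\succ0,\quad D\succ0.$$
The safeguards satisfy $\varepsilon_{\rm eig}<\lambda_{\min}(A)$ and $0<\mathrm{tol}\le\lambda_{\min}(D)/2$.

Thus $x^*$ is a nondegenerate saddle of index $k$. We set
$$Z=A^{-1/2}WD^{-1/2},\qquad K=Z^\top Z,\qquad\nu=\|Z\|.$$
The residual $\nu$ vanishes exactly when $V$ is the unstable subspace $V^*$ of $H_*$.

To relate $\nu$ to an angle, write $V=\{(p,Xp)\}$ and $V^\perp=\{(-X^\top q,q)\}$ relative to $V^*\oplus V^{*\perp}$. Then $\|X\|$ is the tangent of the largest principal angle. In the $|H_*|$-norm, both $X$ and $X^\top$ have norm at most $\varsigma=\sqrt\kappa\|X\|$. Hence $\varsigma<1$ implies $A,D\succ0$ and $\nu\le2\varsigma/(1-\varsigma^2)$.

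The *model* is iteration (2.1) for the quadratic with Hessian $H_*$, with $V_n\equiv V$. We describe it in the variables
$$u_n=A^{1/2}P^-e_n,\qquad v_n=D^{1/2}P^+e_n,\qquad\Gamma_n=D^{1/2}(Q_n|_{V^\perp})D^{1/2},$$
$$p_n=v_n+Z^\top u_n,\qquad b_n=u_n-Zv_n,\qquad t_n=\Gamma_np_n,\qquad a_n=\omega Z^\top b_n.$$
Here $-b_n$ and $p_n$ are the two scaled components of the gradient. Substitution gives
$$\begin{aligned}
u_{n+1}&=u_n-\beta_1b_n,&v_{n+1}&=v_n-\beta t_n,&b_{n+1}&=\rho_1b_n+\beta Zt_n,\\
p_{n+1}&=p_n-\beta(t_n+a_n),&a_{n+1}&=\rho_1a_n+\beta_1Kt_n.
\end{aligned}\tag{2.3}$$
An accepted update applies (2.2) to $\Gamma_n$ with the pair $(t_n,t_n+a_n)$, so $a_n$ is the cross term. Acceptance is guaranteed if $t_n^\top(t_n+a_n)>\frac12\|t_n\|^2$. A block diagonal $G_0$ stays block diagonal, and its $V$-block never changes.

## 3 Self-correction of the Hybrid Method

### 3.1 Setting and assumptions

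**Definition 3.1.** A run is *regular* if all its pairs are accepted, $G_n$ has a positive definite limit, and $\rho^{-n}e_n$ has a nonzero limit.

Initial data $(\hat e,\hat G)$, with $\|\hat e\|=1$ and $\hat G\succ0$, are *robust* if for every $\Lambda\ge0$ there is $\varepsilon>0$ with the following property. Every run for $E$ is regular provided that
$$0<\|e_0\|\le\varepsilon,\qquad\big\|e_0/\|e_0\|-\hat e\big\|\le\varepsilon,\qquad\|G_0-\hat G\|\le\varepsilon,$$
and, for all $n$,
$$\|P_0^--P^-\|+\sum_{j<n}\|P_{j+1}^--P_j^-\|\le\varepsilon+\Lambda\sum_{j\le n}\|e_j\|.\tag{3.1}$$

A regular run satisfies
$$\frac{\|e_{n+1}\|}{\|e_n\|}\to1-\beta_2,\qquad s_n=-\beta_2H_n^{-1}g_n+o(\|s_n\|).$$
Its steps are therefore asymptotically damped Newton steps, although (2.1) never uses the block $W$.

Condition (3.1) covers a frozen subspace, such as a warm-started eigensolver returns once its stopping test is met. It also covers a solver, started near $V$, that satisfies
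$$\|P_{n+1}^--P(x^{(n+1)})\|\le\theta\|P_n^--P(x^{(n+1)})\|$$
for some $\theta<1$ and a Lipschitz projector field with $P(x^*)=P^-$. This field may come from the exact Hessian or from an approximation to it.

### 3.2 Technical lemmas

The deviation from damped Newton behavior is $z_n=e_{n+1}-\rho e_n$. The secant equation gives it a simple recurrence.

**Lemma 3.2 (Deviation identity).** *If pair $n$ is accepted and $y_n=g_{n+1}-\rho g_n$, then*
$$z_{n+1}=z_n+(\beta_1N_{n+1}-Q_{n+1})y_n+\rho\beta_1(N_{n+1}-N_n)g_n-\rho(P_{n+1}^--P_n^-)s_n.\tag{3.2}$$
*For the model, in the coordinates $(u,v)$, this reads*
$$z_{n+1}=T(\Gamma_{n+1})z_n,\qquad T(\Gamma)=\begin{pmatrix}\rho_1I&\beta_1Z\\-\Gamma Z^\top&I-\Gamma\end{pmatrix}.\tag{3.3}$$

**Lemma 3.3 (Persistence).** *Suppose that the model run from $(\hat e,\hat G)$ is regular, that $\lim\rho^{-n}t_n\ne0$, and that $t_n^\top(t_n+a_n)\ge\frac34\|t_n\|^2$ for large $n$. If $T(\lim\Gamma_n)$ has spectral radius less than $\rho$, then $(\hat e,\hat G)$ is robust.*

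### 3.3 Main convergence theorems

In both theorems, $\hat G$ is block diagonal, and $u_0,v_0,p_0,a_0,\Gamma_0$ denote the model variables of $(\hat e,\hat G)$.

**Theorem 3.4 (Sharp tolerance).** *Let $0<\beta_2<\beta_1\le1$ and $\alpha=\beta_1/(\beta_1-\beta_2)$. Consider initial data with*
$$v_0\ne0,\qquad Z^\top(u_0-\alpha Zv_0)=0,\qquad\Gamma_0=\Gamma_*:=(I+\alpha K)^{-1}.\tag{3.4}$$

*(i) These data are robust if*
$$\nu^2<(1-\beta_2)\Big(\frac1{\beta_2}-\frac1{\beta_1}\Big).\tag{3.5}$$

*(ii) If $d=2$ and the strict reverse inequality holds, then every regular run of the model satisfies (3.4). In particular, no initial data are robust for the quadratic energy.*

*Proof.* (i) Put $u'=u_0-\alpha Zv_0$. Since $\rho_1\alpha+\beta_1=\rho\alpha$, induction in (2.3) gives
$$v_n=t_n=\rho^nv_0,\qquad u_n=\alpha Zv_n+\rho_1^nu',\qquad t_n+a_n=(I+\alpha K)t_n,\qquad\Gamma_n=\Gamma_*.$$
It remains to check the spectral condition of Lemma 3.3.

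The singular value decomposition of $Z$ splits $T(\Gamma_*)$ into scalar blocks equal to $\rho_1$ or $0$, and one $2\times2$ block for each singular value $s>0$. Put $\zeta=\alpha s^2/(1+\alpha s^2)$. This block has trace $\rho_1+\zeta$ and determinant $\rho\zeta$, so its characteristic polynomial satisfies
$$f(\rho)=\rho(\beta_1-\beta_2)>0,\qquad f(-\rho)>0,\qquad f(0)=\rho\zeta.$$
A real monic quadratic with $f(\pm\rho)>0$ has both roots in $|\lambda|<\rho$ if $f(0)<\rho^2$, and both in $|\lambda|>\rho$ if $f(0)>\rho^2$. Finally, $\zeta<\rho$ is equivalent to $s^2<\rho/(\alpha\beta_2)$. For $s=\nu$ this is (3.5).

(ii) Consider a regular run, and let $(u,v)=\lim\rho^{-n}(u_n,v_n)$. Passing to the limit in (2.3) gives $u=\alpha Zv$, $v\ne0$ and $\Gamma_n\to\Gamma_*$. Both eigenvalues of $T(\Gamma_*)/\rho$ now have modulus greater than one. By (3.3), an adapted norm of $\rho^{-n}z_n$ is eventually nondecreasing. Since it tends to zero, $z_n=0$ for large $n$.

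Suppose that $z_n=0$ and $\Gamma_{n+1}=\Gamma_*$. Then $t_n+a_n=p_n$, so $\Gamma_n$ already satisfies the secant equation and $\Gamma_n=\Gamma_*$. If $n\ge1$, invertibility of $T(\Gamma_*)$ gives $z_{n-1}=0$. Backward induction yields $z_0=0$ and $\Gamma_0=\Gamma_*$, which imply (3.4). ∎

In the original coordinates, BFGS represents $D+\alpha W^\top A^{-1}W$ in place of $D$. The extra term compensates for the subspace error. For $\beta_1=1$ and $0<\nu<1$, condition (3.5) permits the rate $\rho=\nu$.

The next theorem shows that, with small steps, the method finds a compensating matrix by itself.

**Theorem 3.5 (Self-correction from an inaccurate initial matrix).** *Fix $k$, $\omega\ge1$, $\bar\nu>0$ and $\gamma,c_0\in(0,1]$. There are $c,\bar\beta>0$, depending only on these numbers, with the following property. Suppose that $\nu\le\bar\nu$, $0<\beta_2\le\bar\beta$, and*
$$\gamma I\preceq\Gamma_0\preceq I,\qquad p_0\ne0,\qquad\|a_0\|\le c\|p_0\|.$$
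*If $\omega=1$, suppose in addition that*
$$\operatorname{rank}Z=k,\qquad\operatorname{dist}(p_0,\operatorname{Ran}Z^\top)^2\ge c_0\|p_0\|^2.\tag{3.6}$$
*Then $(\hat e,\hat G)$ is robust.*

In the model, one preliminary full Newton step on $V$ gives $a_0=0$. The initialization $G_0=\gamma_0I$ of [7] is covered when $\gamma_0\le1/\|H_*\|$. In that case $\gamma$, and hence $c$ and $\bar\beta$, depend on the conditioning.

*Proof.* Scale so that $\|p_0\|=1$, and let a bar denote division by $\rho^n$. Put
$$h=\beta/\rho,\qquad R=(\omega-1)I+\omega K,\qquad J=\omega R^\dagger K,$$
where $\dagger$ is the pseudoinverse. Then $0\preceq J\preceq I$ and $p_0^\top(I-J)p_0\ge c_0$. For $\omega=1$ the last inequality is (3.6). For $\omega>1$ it holds after replacing $c_0$ by $(\omega-1)/(\omega-1+\omega\bar\nu^2)$.

Define $r_n=\bar t_n+\bar a_n-\bar p_n$ and $\psi_n=J\bar p_n-\bar a_n$. If pair $n$ is accepted, then $\Gamma_{n+1}(\bar p_n+r_n)=\bar t_n$, and (2.3) gives
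$$\begin{aligned}
\bar p_{n+1}&=\bar p_n-hr_n,\\
\psi_{n+1}&=(I-hR)\psi_n-h(J+\omega K)r_n,\\
r_{n+1}&=(1+h)(I-\Gamma_{n+1})r_n+h\omega Kr_n+hR\psi_n.
\end{aligned}\tag{3.7}$$
We prove by induction that all pairs are accepted and
$$\|I-\Gamma_n\|\le\theta:=1-\gamma c_0/4.\tag{3.8}$$
We choose an integer $n_0$ large, and then $c,h$ small. Constants in $O(\cdot)$ depend only on the numbers fixed in the statement.

*The first $n_0$ steps.* For $c=h=0$ the scaled iteration has $\bar a_n=0$. Its update is $\Gamma\mapsto(I-\Pi_t)\Gamma(I-\Pi_t)+\Pi_t$, where $\Pi_t$ projects onto $\bar t_n$. This preserves $\gamma I\preceq\Gamma\preceq I$, a classical property of BFGS [11]. Near these states the iteration is Lipschitz in the operator norm, uniformly in $d$. Thus, for small $c$ and $h$, the first $n_0$ pairs are accepted and the spectra of $\Gamma_0,\dots,\Gamma_{n_0}$ are arbitrarily close to $[\gamma,1]$.

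*Control of the pairs.* Let $n\ge n_0$. Assume (3.8) up to index $n$, and that the pairs before $n$ are accepted. With $\theta'=(1+\theta)/2$, (3.7) gives
$$\|r_{j+1}\|\le\theta'\|r_j\|+h\|R\psi_j\|\qquad(j<n).$$
The matrix $R\succeq0$ has at most $k+1$ distinct eigenvalues. Summing a geometric series for each gives $h\sum_{j\ge0}\|R(I-hR)^j\|\le k+1$. Hence $\Sigma=\sum_{j\le n}\|r_j\|$ satisfies
$$(1-\theta')\Sigma\le\|r_0\|+h\sum_{j\le n}\|R\psi_j\|\le\|r_0\|+(k+1)\big(\|\psi_0\|+O(h\Sigma)\big).$$
It follows that $\Sigma=O(1)$, $\psi_j=O(1)$ and $r_j=O(\theta'^j+h)$. Put $\epsilon=c+h+\theta'^{n_0}$. Since $\bar t_j=(I-J)\bar p_j+\psi_j+r_j$, we obtain, for $n_0\le j\le n$,
$$\bar p_j=p_0+O(\epsilon),\quad r_j=O(\epsilon),\quad\bar t_j=M_jp_0+O(\epsilon),\qquad M_j=I-J+(I-hR)^jJ.$$
Because $I-J\preceq M_j\preceq I$, the vector $t=M_jp_0$ satisfies
$$t^\top p_0\ge c_0,\qquad\|t\|^2\le t^\top p_0.\tag{3.9}$$
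Thus $\bar t_n^\top(\bar p_n+r_n)\ge\frac34\|\bar t_n\|^2>0$ for small $\epsilon$, and pair $n$ is accepted.

*Control of the matrix.* For $B_j=\Gamma_j^{-1}$ the update reads
$$B_{j+1}=B_j-\frac{\bar p_j\bar p_j^\top}{\bar p_j^\top\bar t_j}+\frac{(\bar p_j+r_j)(\bar p_j+r_j)^\top}{(\bar p_j+r_j)^\top\bar t_j}.\tag{3.10}$$
Let $\Pi$ project onto $(\bar p_n+r_n)^\perp$. For $n_0\le j\le n$ we have $\Pi\bar p_j=O(\epsilon)$. The two denominators are at least $c_0/2$ and differ by $O(\|r_j\|)$. Therefore $\Pi(B_{j+1}-B_j)\Pi=O(\epsilon\|r_j\|)$, and summation gives
$$\Pi B_{n+1}\Pi=\Pi B_{n_0}\Pi+O(\epsilon).$$
The block inverse formula and the secant equation give
$$\Gamma_{n+1}=(\Pi B_{n+1}\Pi)^\dagger+\frac{\bar t_n\bar t_n^\top}{\bar t_n^\top(\bar p_n+r_n)}.$$
Consequently, up to an error that is arbitrarily small uniformly in $n$,
$$\gamma Y\preceq\Gamma_{n+1}\preceq Y,\qquad Y=I-p_0p_0^\top+\frac{tt^\top}{t^\top p_0},\quad t=M_np_0.$$
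The matrix $Y$ is the identity on $\{p_0,t\}^\perp$. On $\operatorname{span}\{p_0,t\}$, (3.9) shows that its trace is at most $2$ and its determinant is $t^\top p_0\ge c_0$. Its spectrum therefore lies in $[c_0/2,\,2-c_0/2]$. This proves (3.8) for $n+1$ and closes the induction.

*Regularity.* The series $\sum\|r_j\|$ and $\sum\|R\psi_j\|$ converge. By (3.7) and (3.10), so do the sequences $\bar p_n,\bar a_n,\bar t_n,\Gamma_n$, and $\lim\bar t_n\ne0$. The sequence $\bar b_n$ converges too. For $\omega>1$ this follows from (2.3) and $0\le\rho_1<\rho$, and for $\omega=1$ from injectivity of $Z^\top$. Since $e_n$ is an invertible linear function of $(b_n,p_n)$, the model run is regular.

*The spectral condition.* Let $B=\lim B_n$, and take $\beta$ so small that $\rho>\theta$. Suppose that $(u,v)$ is an eigenvector of $T(B^{-1})$ whose eigenvalue has $|\lambda|\ge\rho$. Then
$$(\lambda-\rho_1)u=\beta_1Zv,\qquad\big((\lambda-1)B+I\big)v=-Z^\top u.$$
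If $Zv=0$, pairing the second equation with $v$ and using (3.8) forces $v=0$. Then $\lambda=\rho_1$ and $Z^\top u=0$ with $u\ne0$. This is impossible both for $\omega>1$ and under (3.6).

If $Zv\ne0$, put $\ell=\|v\|^2/(v^*Bv)$ and $s=\|Zv\|/\|v\|$, so that $|1-\ell|\le\theta$ and $0<s\le\bar\nu$. Eliminating $u$ shows that $\lambda$ is a root of
$$f(\lambda)=(\lambda-\rho_1)(\lambda-1+\ell)+\beta_1\ell s^2.$$
Here $f(\pm\rho)>0$, and $f(0)\le\theta+2\beta_1\bar\nu^2<\rho^2$ for small $\beta$. Both roots thus have modulus less than $\rho$, a contradiction. Lemma 3.3 completes the proof. ∎

## 4 Stalling and Divergence

### 4.1 Setting and assumptions

We now consider the model with $d-k=1$, $\nu>0$ and a fixed ratio $\omega\in(0,1]$. The variables $v_n,p_n,t_n,a_n,\Gamma_n$ are scalars. Fix initial data with
$$\Gamma_0>0,\qquad p_0\ne0,\qquad0\le a_0/p_0<1.\tag{4.1}$$
This set has nonempty interior. It allows the exact matrix $\Gamma_0=1$ and the start $a_0=0$.

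Put $S_n=t_n+a_n$ and $\tau=\mathrm{tol}/D\le\frac12$. Pair $n$ is accepted exactly when $t_nS_n>\tau t_n^2$, and then $\Gamma_{n+1}=t_n/S_n$. The L-BFGS version in [7] gives the same update.

All asymptotic statements refer to $\beta\to0$ with the problem, $\omega$, $\tau$ and the initial data fixed. They are uniform in the iteration number. The symbol $\asymp$ means that a ratio lies between two positive constants.

Whenever the denominators are nonzero, define
$$m_n=\frac{a_n}{p_n},\qquad q_n=\frac{t_n}{S_n},\qquad\delta_n=1-\frac{p_n}{S_n},\qquad F(q)=(1-\omega)(1-q)+\omega\nu^2q.$$
Then $\Gamma_n+m_n=1/(1-\delta_n)$, and
$$(1+\nu^2)v_n=p_n-\frac{a_n}\omega,\qquad m_{n+1}=\frac{\rho_1m_n+\beta_1\nu^2\Gamma_n}{1-\beta(\Gamma_n+m_n)}.\tag{4.2}$$
In particular, for $m_n\ge0$ and $|\delta_n|\le\frac12$,
$$m_{n+1}-m_n=\beta F(1-m_n)+O(\beta|\delta_n|+\beta^2).\tag{4.3}$$

Call step $n$ *active* if $p_n\ne0$, $m_n\ge0$ and $\delta_n\ge0$. Its pair is accepted, $0<q_n\le1$, $\delta_n<1$, and $\Gamma_{n+1}=q_n=(1-\delta_n)\Gamma_n$. If also $\delta_n<\rho$, then (2.3) gives
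$$\begin{gathered}
t_{n+1}=(\rho-\delta_n)t_n,\qquad L_n:=\frac{S_{n+1}}{S_n}=\rho-q_n\delta_n+\beta F(q_n),\\
1-\delta_{n+1}=\frac{\rho-\delta_n}{L_n},\qquad q_{n+1}=(1-\delta_{n+1})q_n,
\end{gathered}\tag{4.4}$$
and step $n+1$ is again active.

An *entry time* is an active step with $q_n\ge q_*:=(1-m_0)/2$ and $\delta_n\le C_0\beta$, where $C_0$ is a sufficiently large constant.

### 4.2 Technical lemmas

Recall the dilogarithm $\mathrm{Li}_2(\omega)=\sum_{j\ge1}\omega^j/j^2$, for which $\mathrm{Li}_2(1)=\pi^2/6$.

**Lemma 4.1 (Collapse).** *After an entry time $n_0$, the steps remain active up to and including a first index $n_1$ with $\delta_{n_1}\ge\rho$. Moreover, $q_{n_1}\le\beta^3$ and*
$$\log\frac1{q_{n_1}}=\frac{\mathrm{Li}_2(\omega)+o(1)}{\beta_1}+\log\frac1{1-\delta_{n_1}}.\tag{4.5}$$
*The ratio $-(1+\nu^2)v_{n_1+1}/p_{n_0}$ equals*
$$\frac{1-\omega}\omega\exp\Big(-\int_0^{q_{n_0}}\frac{dq}{F(q)}\Big)+o(1)$$
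*if $\omega<1$, and is $\asymp\beta^{1+1/\nu^2}$ if $\omega=1$. For a constant $c>0$, $\|e_n\|\ge c|v_{n_1+1}|$ whenever $n_0\le n\le n_1$.*

**Lemma 4.2 (Stall and restart).** *The first accepted pair after $n_1$ has an index $n_2$ with*
$$n_2-n_1-1=\frac{1+o(1)}{\beta_1}\log\frac1{q_{n_1}}.$$
*For $n_1<n\le n_2+2$ we have $v_n=(1+o(1))v_{n_1+1}$. Pair $n_2+1$ is accepted, and $n_2+2$ is an entry time with*
$$q_{n_2+2}=1+O(\beta),\qquad p_{n_2+2}=(1+o(1))(1+\nu^2)v_{n_1+1}.$$

### 4.3 Main stalling theorem

A *stall* is a maximal block of consecutive rejected pairs. For the $j$th stall, let $\ell_j$ be its length, and let $\Gamma^{(j)}$ and $v^{(j)}$ be the values of $\Gamma_n$ and $v_n$ at its first step. Let $\xi^{(j)}$ be the factor by which the preceding accepted update multiplies $\Gamma_n$.

**Theorem 4.3 (Recurrent stalls and divergence).** *Under (4.1), every run with sufficiently small $\beta$ has infinitely many stalls. The following statements hold uniformly in $j$.*

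*(i) During stall $j$, $v_n=(1+o(1))v^{(j)}\ne0$. Moreover, $0<\xi^{(j)}\le\beta$ and*
$$\log\frac1{\Gamma^{(j)}}=\frac{\mathrm{Li}_2(\omega)+o(1)}{\beta_1}+\log\frac1{\xi^{(j)}},\qquad\ell_j=\frac{1+o(1)}{\beta_1}\log\frac1{\Gamma^{(j)}}\ge\frac{\mathrm{Li}_2(\omega)+o(1)}{\beta_1^2}.$$

*(ii) If $\omega=1$, then $-v^{(j+1)}/v^{(j)}\asymp\beta^{1+1/\nu^2}$ and*
$$\liminf_{n\to\infty}\|e_n\|^{1/n}\ge1-\Big(\frac6{\pi^2}+o(1)\Big)\Big(1+\frac1{\nu^2}\Big)\beta^2\log\frac1\beta.$$

*(iii) If $\omega<1$, then $\liminf\|e_n\|^{1/n}\ge1-O(\beta^2)$ and*
$$-\frac{v^{(j+1)}}{v^{(j)}}=\chi+o(1),\qquad\chi:=\frac{1-\omega}\omega\exp\Big(-\int_0^1\frac{dq}{F(q)}\Big).$$
*If $\chi>1$, then $\|e_n\|\to\infty$ for every sufficiently small $\beta$.*

*Proof.* We first find an entry time. Put $B_n=1/\Gamma_n$ and $n_0=\lfloor2\beta^{-1/2}\rfloor$. For $n\le n_0$, induction in (4.2) shows that $m_n\ge0$, that $m_{n+1}-m_n=O(\beta)$, and that pair $n$ is accepted with $B_{n+1}=1+m_nB_n$. Thus $m_n=m_0+o(1)$ stays below a constant less than one, and $B_n$ is bounded. Furthermore,
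$$B_{n+1}-B_n=m_n(B_n-B_{n-1})+(m_n-m_{n-1})B_{n-1}.\tag{4.6}$$
This contraction gives $\delta_n=1-B_n/B_{n+1}=O(\beta)$ and $q_n=1-m_0+o(1)$ for $n_0/2\le n\le n_0$. On that range, (4.3) bounds $m_{n+1}-m_n$ below by a positive multiple of $\beta$. A second use of (4.6) gives $B_{n_0+1}>B_{n_0}$. Hence $n_0$ is an entry time.

Lemmas 4.1 and 4.2 now apply alternately. They give infinitely many stalls, statement (i), and the ratios in (ii) and (iii).

If $n$ lies between the ends of stalls $j$ and $j+1$, the same lemmas give
$$n\ge j\,\frac{\mathrm{Li}_2(\omega)+o(1)}{\beta_1^2},\qquad\|e_n\|\ge c\min\{|v^{(j)}|,|v^{(j+1)}|\}.$$
Taking logarithms and letting $j\to\infty$ proves the bounds on the rate. If $\chi>1$, the second inequality proves divergence. ∎

**Remark 4.4.** For $\nu=2$ and $\omega=1/5$ we have $F\equiv4/5$, so $\chi=4e^{-5/4}>1.14$. In general $\chi\to\nu^2$ as $\omega\to0$. Thus every $\nu>1$ gives divergence for some ratio of step sizes.

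**Remark 4.5.** The secant update is the cause of these failures. With $\Gamma$ frozen, the quantity $\|u\|^2/\omega+v^\top\Gamma^{-1}v$ changes by $(-2\beta+O(\beta^2))(\|u\|^2+\|v\|^2)$ per step. The iteration then converges at rate $1-\Theta(\beta)$ for every $\omega$ and $\nu$.

**Remark 4.6.** Stalling runs exist in every dimension. If $\Gamma_0$ is a multiple of the identity, the plane spanned by a pair of singular vectors of $Z$ is invariant. Theorem 4.3 applies on it whenever the singular value is nonzero. For $k=1$ this plane is $\{p\in\operatorname{Ran}Z^\top\}$, so the second condition in (3.6) cannot be dropped.

## 5 Concluding Remarks

With an inexact subspace, the two step sizes of the hybrid method are not interchangeable. A longer Newton step lets BFGS compensate for the subspace error, with the explicit tolerance (3.5). Equal steps allow this under a nondegeneracy condition and can stall without it. A shorter Newton step can cause stalls or divergence. These results favor $\beta_1>\beta_2$, a choice that adds no work per iteration.

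With equal steps, the error falls by a factor of order $\beta^{1+1/\nu^2}$ before the first stall. At ordinary accuracies, stalling should therefore matter mainly when $\nu$ is of order one. An angular error of order $\kappa^{-1/2}$ can already produce this.

The convergence theorems concern the full-memory method and open cones of starting directions. We have not determined the typical behavior for $\beta_1<\beta_2$ when $d-k\ge2$, or whether L-BFGS corrects subspace errors in those dimensions.

## Appendix A. Proofs of the Technical Lemmas

### A.1 Proof of Lemma 3.2

By (2.1), $z_{n+1}=\beta e_{n+1}+\beta_1N_{n+1}g_{n+1}-\beta Q_{n+1}g_{n+1}$. In the three terms substitute, respectively,
$$\beta e_{n+1}=z_n-\rho s_n,\qquad g_{n+1}=y_n+\rho g_n,\qquad\beta g_{n+1}=y_n-\rho(g_{n+1}-g_n).$$
The secant equation gives $Q_{n+1}(g_{n+1}-g_n)=P_{n+1}^+s_n$. Hence
$$z_{n+1}=z_n+(\beta_1N_{n+1}-Q_{n+1})y_n+\rho\beta_1N_{n+1}g_n-\rho P_{n+1}^-s_n.$$
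Now $P_n^-s_n=\beta_1N_ng_n$ yields (3.2). In the model, $N_n$ and $P_n^-$ are constant and $y_n=H_*z_n$, which gives (3.3). ∎

### A.2 Proof of Lemma 3.3

Here a bar denotes division by $\|e_0\|\rho^n$. Let $(w,G_\infty)$ be the limit of $(\bar e_n,G_n)$ in the model, and put
$$\vartheta_n=\|P_{n+1}^--P_n^-\|+\|e_0\|\rho^n.$$
Near $(x^*,P^-)$ the eigenvalue safeguard is inactive. There $N_n=(P_n^+-P_n^-H_nP_n^-)^{-1}-P_n^+$ is a Lipschitz function of $(x^{(n)},P_n^-)$. Also $y_n=H_*z_n+O(\|e_n\|^2+\|e_{n+1}\|^2)$.

Choose a norm $\|\cdot\|_*$ in which the limiting matrix $T/\rho$ is a strict contraction. Let $\mathcal U$ be a small closed ball about $(w,G_\infty)$. Suppose that $(\bar e_j,G_j)\in\mathcal U$ for $j=n-1,n$, that pair $n-1$ is accepted, and that $\|e_0\|$ and $\|P_j^--P^-\|$ are small for $j\le n+1$. Then (3.2) gives constants $\theta<1$ and $C$ with
$$\|\bar z_n\|_*\le\theta\|\bar z_{n-1}\|_*+C\vartheta_{n-1},\qquad\bar e_{n+1}-\bar e_n=\bar z_n/\rho.\tag{A.1}$$
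Since $\bar s_n=\bar z_n-\beta\bar e_n$, the pair $(\bar\sigma_n,\bar\eta_n)$ is close to $-\beta(P^+w,P^+H_*w)$. By hypothesis this limiting pair satisfies $\sigma^\top\eta\ge\frac32\mathrm{tol}\,\|\sigma\|^2>0$. Thus pair $n$ is accepted, and (2.2) gives $\|G_{n+1}-G_n\|\le C\|\bar\sigma_n-G_n\bar\eta_n\|$.

The previous secant equation implies
$$\sigma_n-G_n\eta_n=(\sigma_n-\rho\sigma_{n-1})-G_n(\eta_n-\rho\eta_{n-1}).$$
Before projection, the two differences on the right are $z_n-z_{n-1}$ and $y_n-y_{n-1}$. Therefore
$$\|G_{n+1}-G_n\|\le C\big(\|\bar z_n\|+\|\bar z_{n-1}\|+\vartheta_n+\vartheta_{n-1}\big).\tag{A.2}$$

Take $\epsilon$ much smaller than the radius of $\mathcal U$. Choose $n_0$ so that the model is within $\epsilon$ of its limit at times $n_0-1$ and $n_0$. Acceptance is a strict inequality. By continuity over finitely many steps, for small $\varepsilon$ the perturbed run accepts its first $n_0$ pairs and is within $2\epsilon$ of that limit at both times.

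As long as the run then stays in $\mathcal U$, (3.1) bounds $\sum\vartheta_j$ and all $\|P_j^--P^-\|$ by $C_\Lambda\varepsilon$. Summing (A.1) and (A.2) bounds the total variation of $(\bar e_j,G_j)$ after time $n_0$ by $C'(\epsilon+C_\Lambda\varepsilon)$. For small $\epsilon$ and $\varepsilon$, the run therefore never leaves $\mathcal U$ and converges in it. Hence it is regular. ∎

### A.3 Proof of Lemma 4.1

By symmetry assume $p_{n_0}>0$. Let $n_*$ be the first index after $n_0$ with $q_n\le\beta^3$, possibly infinite for now.

*Step 1: $\delta_n\le\beta^{1/3}$ for $n_0\le n\le n_*$.* While this bound holds, (4.4) gives
$$\delta_{n+1}-\delta_n=\frac{\beta\delta_n-(1-\delta_n)\big(q_n\delta_n-\beta F(q_n)\big)}{L_n}\le C\beta.$$
Before first exceeding $\beta^{1/3}$, the sequence must therefore spend at least $c\beta^{-2/3}$ steps above $\beta^{1/3}/2$. These steps reduce $q_n$ below $\exp(-c'\beta^{-1/3})<\beta^3$, which proves the claim.

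*Step 2: the state at $n_*$ when $\omega<1$.* Here $F$ is bounded away from zero on $[0,1]$, and $m_n=1-q_n+O(\beta^{1/3})$. By (4.3), $n_*$ is finite, $m_{n_*}=1+o(1)$, and
$$\beta(n_*-n_0)=\int_0^{q_{n_0}}\frac{dq}{F(q)}+o(1).$$
Also $p_{n+1}/p_n=1-\beta+O(\beta^{4/3})$. The first identity in (4.2) now gives the stated ratio, with $v_{n_*}$ in place of $v_{n_1+1}$.

*Step 3: the state at $n_*$ when $\omega=1$.* Put $\epsilon=\nu^2\beta$ and $w_n=\delta_n-\epsilon$. Then (4.4) becomes
$$w_{n+1}=\frac{(1-(1-\epsilon)q_n)w_n+\epsilon\beta}{\rho-q_nw_n}.\tag{A.3}$$
If $w_n<0$ and $q_n\ge q_*/2$, this implies $w_{n+1}\ge(1-q_*/4)w_n+\epsilon\beta/2$. Thus $w_n\ge0$ after $O(\log(1/\beta))$ steps, during which $w_n=O(\beta)$ and $p_n,q_n$ change by factors $1+o(1)$. We may therefore assume $w_{n_0}\ge0$.

By (A.3), $w_n$ stays nonnegative. Hence $q_{n+1}\le(1-\epsilon)q_n$ and $n_*-n_0=O(\beta^{-1}\log(1/\beta))$.

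Let $n'$ be the first index after $n_0$ with $q_n\le8\beta$. Step 1 gives $q_{n'}\ge4\beta$. For $n<n'$, (A.3) and Step 1 give $w_{n+1}\le(1-q_n/2)w_n+2\epsilon\beta$. Since $q_n$ decreases, induction yields
$$w_n\le C\beta(1-4\beta)^{n-n_0}+4\epsilon\beta/q_n\qquad(n_0\le n\le n').$$
On this range $\sum1/q_n\le1/(\epsilon q_{n'})$, so $w_n=O(\beta)$ and $\sum w_n=O(1)$. Multiplying the ratios $q_n/q_{n-1}=1-\epsilon-w_n$ and $p_{n+1}/p_n=1-\beta+O(\beta^2)$, we find
$$\beta\asymp q_{n'}\asymp e^{-\nu^2\beta(n'-n_0)},\qquad S_{n'}\asymp p_{n'}\asymp e^{-\beta(n'-n_0)}p_{n_0}\asymp\beta^{1/\nu^2}p_{n_0}.$$

Set $\Delta_n=\delta_nS_n$. By (4.4), $\Delta_{n+1}=(\delta_n-q_nw_n)S_n$, which lies between $(1-q_n)\Delta_n$ and $\Delta_n$. Since $\sum_{n=n'}^{n_*}q_n\le8/\nu^2$, we get
$$\Delta_{n_*}\asymp\Delta_{n'}\asymp\beta^{1+1/\nu^2}p_{n_0}.$$
Finally, $(1+\nu^2)v_n=-(1-q_n/\delta_n)\Delta_n$ and $q_{n_*}/\delta_{n_*}=O(\beta^2)$. This again gives the stated ratio with $v_{n_*}$.

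*Step 4: the collapse.* Put $\xi_n=1-\delta_n$. From time $n_*$ on, while $\xi_n>\beta$, we have $q_n\le\beta^3$ and $L_n=\rho_1+O(\beta^3)$. Also $1-\omega\xi_n$ is at least $1-\omega$ if $\omega<1$, and at least $\nu^2\beta$ if $\omega=1$. Hence $\xi_{n+1}=(\xi_n-\beta)/L_n$ gives
$$\xi_n-\xi_{n+1}=\beta(1-\omega\xi_n)(1+O(\beta)).$$
So $\xi_n$ decreases from $1-o(1)$ and enters $(0,\beta]$ at a finite index $n_1$. Moreover,
$$\beta\sum_{n=n_*}^{n_1-1}\log\frac1{\xi_n}=(1+O(\beta))\sum_{n=n_*}^{n_1-1}\frac{\log(1/\xi_n)}{1-\omega\xi_n}(\xi_n-\xi_{n+1})\longrightarrow\int_0^1\frac{\log(1/\xi)}{1-\omega\xi}\,d\xi=\frac{\mathrm{Li}_2(\omega)}\omega.$$
These are right-endpoint Riemann sums of mesh $O(\beta)$. They converge because the integrand is continuous on $(0,1)$ and has the decreasing integrable majorant $1+\log(1/\xi)$. Since $q_{n_1}=q_{n_*-1}\prod_{n=n_*}^{n_1}\xi_n$ and $\beta^3<q_{n_*-1}\le1$, formula (4.5) follows.

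Because $t_{n+1}\le\rho t_n$, the total change of $v_n$ from $n_*$ to $n_1+1$ is at most $t_{n_*}\le\beta^3S_{n_*}$. This is $o(|v_{n_*}|)$, since $|v_{n_*}|\ge c\beta S_{n_*}$ in both cases. For $n_0\le n\le n_*$ we have $p_n\ge p_{n_*}\ge c|v_{n_*}|$. These two facts give the remaining assertions. ∎

### A.4 Proof of Lemma 4.2

Scale so that $S_{n_1}=1$. Write $\Gamma=q_{n_1}\le\beta^3$ and $\tilde p_n=-p_n$. Then $0\le\tilde p_{n_1+1}<\beta$ and $a_{n_1+1}=1+O(\beta)$. Until the matrix is updated again,
$$\tilde p_{n+1}=(1-\beta\Gamma)\tilde p_n+\beta a_n,\qquad a_{n+1}=\rho_1a_n-\beta_1\nu^2\Gamma\tilde p_n.$$
When $a_n>0$ and $\tilde p_n\ge0$, pair $n$ is rejected exactly if $a_n\ge(1-\tau)\Gamma\tilde p_n$. In that case $a_{n+1}\ge(\rho_1-2\beta_1\nu^2)a_n>0$, so these signs persist.

Put $i=n-n_1-1$. Up to and including the next accepted index, we have $0<a_n\le\rho_1^ia_{n_1+1}$, and hence $\tilde p_n=O(1)$. It follows that
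$$a_n=\rho_1^ia_{n_1+1}+O(\Gamma),\qquad-(1+\nu^2)v_n=\tilde p_n+\frac{a_n}\omega=\frac1\omega+O(\beta+i\beta\Gamma).\tag{A.4}$$
Pairs are therefore rejected while $\rho_1^i\ge C\Gamma$.

Suppose rejection continues until the first $i$ with $\rho_1^i\le\Gamma/8$. There $i\beta\Gamma=O(\Gamma\log(1/\Gamma))=o(1)$, so $\tilde p_n\ge3/4$ and $a_n\le\Gamma/4$. This pair is accepted. Consequently
$$n_2-n_1-1=\frac{\log(1/\Gamma)+O(1)}{\log(1/\rho_1)},$$
and (A.4) shows that $v_n$ changes by a factor $1+o(1)$ during the stall.

At acceptance, $1/\Gamma_{n_2+1}=1-a_{n_2}/(\Gamma\tilde p_{n_2})$ lies in $(\tau,1)$, and $m_{n_2+1}=O(\beta^3)$. The next pair is therefore accepted, with $\Gamma_{n_2+2}=1+O(\beta^3)$. By (4.2),
$$m_{n_2+2}=\beta_1\nu^2\Gamma_{n_2+1}(1+O(\beta)).$$
Thus step $n_2+2$ is active, with $\delta_{n_2+2}\le2\nu^2\beta/\tau$ and $q_{n_2+2}=1+O(\beta)$. It is an entry time once $C_0\ge2\nu^2/\tau$. The last two steps change $v_n$ by a relative amount $O(\beta)$, and (4.2) gives the stated value of $p_{n_2+2}$. ∎
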